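# The Price of the Rank Constraint in Markov Chain Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately a rank-$r$ Markov chain on $p$ states can be estimated in Kullback-Leibler (KL) divergence when the estimate must itself have low rank. We construct two families of chains showing that the constraint has a statistical price. For sample size $n$ at least polynomial in $p$, and $r$ in a wide range, the minimax risk has order $pr\log(n)/n$ with output rank $r$, order $pr\log(p)/n$ with output rank between $r+1$ and any constant multiple of $r$, and order $pr/n$ without a constraint. Output rank $r(\log p)^{\Theta(1)}$ is necessary and sufficient for the last rate. The lower bounds hold for all estimators, whatever their computational cost.

## 1. Introduction

A Markov model of a large system is useful only if it is both accurate and compact. When the transition matrix has low rank, one hopes to get both by fitting a matrix of the same rank to the data. We ask whether compactness costs accuracy.

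(Li et al., 2018) studied the rank-constrained maximum likelihood estimator. For rank-$r$ chains with $\alpha/p\le P_{ij}\le\beta/p$, where $\alpha,\beta$ are constants, they proved a KL bound of order $pr\log(p)/n+\sqrt{\log(p)/n}$ from $n$ independent transitions. They also proved a lower bound of order $pr/n$ over all rank-$r$ chains. They suggested that the entry-wise bounds may be unnecessary in practice, and left the dependence on $\alpha,\beta$ open. The strongest improvement one could hope for is therefore a rank-$r$ estimator with risk $O(pr/n)$ on all rank-$r$ chains.

We show that no such estimator exists. Every estimator with output rank at most $r$ has worst-case risk at least $c\,pr\log(n)/n$ for large $n$. Even for rank-four chains on sixteen states, the rate $1/n$ cannot be attained uniformly.

Allowing output rank $r+1$ replaces $\log n$ by $\log p$, and no constant multiple of $r$ does better. This second lower bound holds for doubly stochastic chains that mix exactly in two steps and have all entries in $[1/n,2/p]$.

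Finally, we prove matching upper bounds. They also show that both logarithms disappear at output rank $r\log^4p$, so they are caused by the constraint on the estimator.

## 2. Related literature

(Zhang & Wang, 2017) proved total variation bounds for low-rank chains. (Zhu et al., 2022) extended the KL bounds of (Li et al., 2018) to trajectories. Their bounds have a factor $\log p$ and depend polynomially on $\beta$ and $1/\alpha$. For low-rank probability matrices, (Jain & Orlitsky, 2020; Chhor et al., 2024) obtained nearly optimal $\ell_1$ rates. (Falahatgar et al., 2016) obtained nearly optimal KL rates under a nonnegative factorization. To our knowledge, the best previous KL lower bound for our problem is $pr/n$, and no earlier one depends on the output rank.

Extra logarithms arise for a different reason in (Han et al., 2021), where they come from the lack of a spectral gap. Estimators that leave the model are known to help under misspecification (Mourtada & Gaïffas, 2019), and for finite dictionaries with different supports (Compton et al., 2026). In our problem the model is well specified and is closed under mixing with the uniform chain.

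Several of our tools are borrowed. The rank-three matrix $((i-j)^2)$ is a standard example in the study of nonnegative rank (Beasley & Laffey, 2009). Lemma 1 adapts the construction of Ruzsa–Szemerédi graphs in (Fischer et al., 2002). The upper bounds use the coding arguments of (Shtarkov, 1987; Yang & Barron, 1999) and dimension counting as in (Rónyai et al., 2001). Localizing the Yang–Barron argument in Hellinger distance is an idea that (Compton et al., 2026) used for convex classes.

## 3. Low-rank Markov chains and rank-constrained estimators

Let $\mathcal P_r$ be the set of irreducible transition matrices on $p$ states with rank at most $r$. For $\mathbf P\in\mathcal P_r$ with stationary distribution $\mu$, the loss is
$$D_{KL}(\mathbf P,\widehat{\mathbf P})=\sum_{i,j}\mu_iP_{ij}\log(P_{ij}/\widehat P_{ij}).$$
In the *independent model* we observe $n$ independent pairs with law $\mathbf F=\mathrm{diag}(\mu)\mathbf P$. In the *trajectory model* we observe $n$ transitions of the stationary chain.

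A *rank-$R$ estimator* is a possibly randomized rule that outputs a transition matrix of rank at most $R$. In the independent model, define
$$\mathrm{Risk}(R)=\inf_{\text{rank-}R\ \widehat{\mathbf P}}\ \sup_{\mathbf P\in\mathcal P_r}\mathbb E\,D_{KL}(\mathbf P,\widehat{\mathbf P}).$$

We work with the expected counts $\mathbf M=n\mathbf F$ and with $\widehat{\mathbf M}=n\,\mathrm{diag}(\mu)\widehat{\mathbf P}$, which has the same rank as $\widehat{\mathbf P}$. With $\mathrm{kl}(x,y)=x\log(x/y)-x+y$,
$$\mathcal D:=nD_{KL}(\mathbf P,\widehat{\mathbf P})=\sum_{i,j}\mathrm{kl}(M_{ij},\widehat M_{ij}),$$
and each term satisfies
$$\mathrm{kl}(x,y)\ge\max\big\{(\sqrt x-\sqrt y)^2,\ \ y/2-x,\ \ x\log(x/y)-x\big\}.\tag{1}$$
Throughout, $c,C>0$ are universal constants that may change between occurrences. The all-ones matrix is $\mathbf J$, the entry-wise $\ell_1$ norm is $\|\cdot\|_1$, and $\kappa=2^{-33}$.

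## 4. Minimax rates under a rank constraint

**Theorem 1** (Output Rank $r$). *Let $4\le r\le p/4$ and $n\ge p^C$. In both sampling models, every rank-$r$ estimator satisfies*
$$\sup_{\mathbf P\in\mathcal P_r}\mathbb E\,D_{KL}(\mathbf P,\widehat{\mathbf P})\ge c\,\frac{pr\log n}{n}.$$
*The supremum may be restricted to reversible chains.*

The proof is in Section B. For larger output ranks we use the subclass
$$\mathcal P_r^*=\{\mathbf P\in\mathcal P_r:\ \mathbf P^2=\mathbf J/p,\ \ 1/n\le P_{ij}\le 2/p\}.$$

**Theorem 2** (Larger Output Rank). *Let $p\ge C$, $6\le r\le p^{c/\log\log p}$, $n\ge p^5$ and $t=R/r\ge1$. In both sampling models, every rank-$R$ estimator satisfies*
$$\sup_{\mathbf P\in\mathcal P_r^*}\mathbb E\,D_{KL}(\mathbf P,\widehat{\mathbf P})\ge c\,\frac{pr}{n}\left(1+\min\left\{\frac{\log p}{t},\frac{\log n}{t^2}\right\}\right).$$

The proof is in Section C.

**Remark 1.** Both theorems apply to the estimators (2) and (3) of (Li et al., 2018), with any choice of box constraints, and to any rank-$r$ output of their algorithm. They still apply after additive smoothing: $(1-\delta)\widehat{\mathbf P}+\delta\mathbf J/p$ has no larger rank than $\widehat{\mathbf P}$, whose column space contains the all-ones vector.

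**Theorem 3** (Upper Bounds). *Let $n,p\ge2$, $r\ge1$ and $t=R/r$. Then*
$$\mathrm{Risk}(r)\le C\,\frac{pr\log(np)}{n},\qquad \mathrm{Risk}(R)\le C\,\frac{pr}{n}\left(1+\frac{\log p}{t^{1/4}}\right)\quad\text{for }R\ge r+1.$$

The proof is in Section D. The three theorems combine as follows.

**Corollary 1.** *Let $p\ge C$, $6\le r\le p^{c/\log\log p}$ and $n\ge p^C$. For each fixed $A\ge2$, up to constants depending only on $A$,*
$$\mathrm{Risk}(R)\asymp\frac{pr}{n}\times\begin{cases}\log n,&R=r,\\ \log p,&r+1\le R\le Ar,\\ 1,&R\ge r\log^4p.\end{cases}$$
*Moreover, $\mathrm{Risk}(R)\le Apr/n$ requires $R\ge c_Ar\sqrt{\log p}$, and requires $R\ge c_Ar\log p$ if $n\ge p^{\log p}$.*

**Remark 2** (Dependence on $\alpha,\beta$). Small transition probabilities are essential to the lower bounds. On the class $\alpha/p\le P_{ij}\le\beta/p$, some rank-$r$ estimator has risk at most $C(1+\log(\beta/\alpha))pr/n$ in the independent model; see the end of Section D. This dependence cannot be improved uniformly. Indeed, Theorem 2 with $n=p^5$ matches it for $\alpha=p^{-4}$ and $\beta=2$.

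## 5. Construction of the hard chains

Each count matrix is the sum of a known background and a hidden part. The background vanishes at selected entries, where it exposes the hidden part. Elsewhere its sampling noise conceals the hidden variables.

### 5.1. Chains for Theorem 1

For large $K$ and $\xi\in\{0,1\}$, the matrix
$$\begin{pmatrix}K^3&K&*\\K&K^{-1}&1-\xi\\ *&\xi&0\end{pmatrix}$$
has a rank-one completion. Every rank-one matrix $\mathbf Q$ satisfies $Q_{11}Q_{23}Q_{32}=Q_{12}Q_{21}Q_{33}$. An accurate rank-one estimate must therefore make $Q_{23}$ or $Q_{32}$ polynomially small, which amounts to guessing $\xi$. A wrong guess costs order $\log K$. We build a chain containing order $pr$ such bits.

Let $\rho=r-3$ and $m=\lfloor(p-3-2\rho)/2\rfloor\ge p/4$. Choose $\xi_1,\dots,\xi_m\in\{0,1\}^\rho$ and put $\xi_{-i}=\mathbf 1-\xi_i$. Give each state a weight $h$, a label $u$ and a vector $x\in\mathbb R^\rho$:

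| State | $h$ | $u$ | $x$ |
|---|---|---|---|
| $o_j$, $j=0,1,2$ | $K^8$ | $j$ | $0$ |
| $a_k$, $k\in[\rho]$ | $K^2$ | $m+1$ | $K^{3/2}e_k$ |
| $b_k$, $k\in[\rho]$ | $0$ | $0$ | $K^{-1/2}e_k$ |
| $i\in\{\pm1,\dots,\pm m\}$ | $K^2$ | $i$ | $K^{1/2}\xi_i$ |
| one spare state, if needed | $K^2$ | $m+1$ | $0$ |

Define
$$W_{ij}=h_ih_j(u_i+u_j)^2,\qquad M_{ij}=W_{ij}+\kappa\langle x_i,x_j\rangle.\tag{2}$$
The matrix $\mathbf M$ is symmetric, nonnegative and irreducible, and has rank at most $3+\rho=r$.

Since $\sum_ix_i$ does not depend on $\xi$, neither does $\|\mathbf M\|_1$. This total is continuous in $K$ and lies between $K^{16}$ and $p^5K^{16}$ for $K\ge1$. For $n\ge p^{10}$ we can thus choose $K\in[n^{1/32},n^{1/16}]$ with $\|\mathbf M\|_1=n$. Then $\mathbf M$ is the count matrix of a reversible chain in $\mathcal P_r$.

### 5.2. Chains for Theorem 2

One extra unit of rank defeats the preceding example, because it allows a constant to be added to every count. The second example is built from $T\times T$ patterns with a single nonzero entry, at an unknown position on the diagonal. To cover all positions, an estimator must approximate a nonsingular triangular matrix, which needs rank of order $T$. A geometric scaling keeps the true rank independent of $T$.

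The next lemma lets order $r$ copies of this construction share the same states while their rank requirements add.

**Lemma 1.** *For each $s\ge1$ there are an abelian group $\mathbb G$ with $\log|\mathbb G|\le C\log(2s)\log\log(6s)$, distinct $v_1,\dots,v_s\in\mathbb G$, and sets $\mathcal X_k,\mathcal Y_k\subseteq\mathbb G$ such that:*

*(a) if $z-v_k\in\mathcal X_h$ and $z+v_l\in\mathcal Y_h$, then $k=l=h$;*

*(b) the sets $I_z=\{k: z-v_k\in\mathcal X_k,\ z+v_k\in\mathcal Y_k\}$, $z\in\mathbb G$, have average size at least $s/8$.*

Take $s=\lfloor(r-2)/4\rfloor\ge r/9$. Under the hypotheses of Theorem 2, $s\le|\mathbb G|\le p^{1/20}$. Let $T,w\le p^{1/20}$ be positive integers with $w^{4T}\le n^{1/10}$, and set
$$\lambda=w^2,\qquad q=\Big\lfloor\frac{p}{4|\mathbb G|Tw}\Big\rfloor\ge p^{3/4},\qquad m=qw.$$
Number the elements of $\mathbb G$ from $0$, and let $\mathrm{pos}(z,g)=m\cdot(\text{number of }z)+g$ for $g\in[m]$.

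The hidden variables are $\omega_{k,z,g}\in[T]$, for $(k,z,g)\in[s]\times\mathbb G\times[m]$. Define a matrix $\mathbf L$ indexed by $\mathbb G\times[T]\times[m]$:
$$\begin{aligned}L_{(a,\ell,g),(b,\ell',g')}=\frac1p+\sum_{k:\,a\in\mathcal X_k,\,b\in\mathcal Y_k}\Big[&\lambda^{2(\ell-\ell')}\big(\mathrm{pos}(a+v_k,g)-\mathrm{pos}(b-v_k,g')\big)^2\\&+\kappa\lambda^{\ell-\ell'}\,1\{\omega_{k,a+v_k,g}=\ell\}\,1\{\omega_{k,b-v_k,g'}=\ell'\}\Big].\end{aligned}\tag{3}$$
Each $k$ contributes rank at most four, and $1/p\le L_{ij}\le s\lambda^{2T}p^2\le n/p^2$.

The index set of $\mathbf L$ has at most $p/4$ elements. Place four disjoint copies of it in $[p]$, and write $i^{(1)},\dots,i^{(4)}$ for the copies of $i$. Set
$$\mathbf P=\frac{\mathbf J}{p}+\mathbf E,\qquad \mathbf E=\sum_{i,j}\Big(\frac pnL_{ij}-\frac1p\Big)(e_{i^{(1)}}-e_{i^{(2)}})(e_{j^{(3)}}-e_{j^{(4)}})^\top.\tag{4}$$
Then $\mathbf E\mathbf J=\mathbf J\mathbf E=\mathbf E^2=0$, all entries of $\mathbf P$ lie in $[1/n,2/p]$, and $\mathrm{rank}(\mathbf P)\le4s+2\le r$. Hence $\mathbf P\in\mathcal P_r^*$. The stationary distribution is uniform, and $\mathbf L$ is a submatrix of $\mathbf M$.

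## 6. Conclusion

Without an entry-wise lower bound, a rank constraint on the estimator costs a logarithmic factor in KL risk, and we have determined this factor up to constants for output rank $O(r)$. Three questions remain open. The output rank needed to remove the factor is located only between $r\sqrt{\log p}$ and $r\log^4p$. The lower bounds require polynomially large $n$. The upper bounds are existence results for independent transitions, and we do not show that likelihood maximization attains them.

## A. Proof of Lemma 1 and two auxiliary lemmas

*Proof of Lemma 1.* Let $d=4\lceil16\log s\rceil+4$. By Hoeffding's inequality, two random sign vectors in dimension $d$ have inner product exceeding $d/4$ in absolute value with probability at most $2e^{-d/32}$. A union bound gives $v_1,\dots,v_s\in\{\pm1\}^d$ with $|\langle v_k,v_l\rangle|\le d/4$ for $k\ne l$.

Let $\mathbb G=\mathbb Z_{4d}^d$. Reading inner products modulo $4d$, put
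$$\mathcal X_k=\{a:\langle a,v_k\rangle\in[-5d/4,-3d/4]\},\qquad \mathcal Y_k=\{b:\langle b,v_k\rangle\in[3d/4,5d/4]\}.$$
The hypothesis of (a) gives $\langle v_k+v_l,v_h\rangle\in[3d/2,5d/2]$ modulo $4d$. Unless $k=l=h$, this integer lies in $[-d/2,5d/4]$, a contradiction. For (b), $k\in I_z$ exactly when $\langle z,v_k\rangle\in[-d/4,d/4]$ modulo $4d$. This has probability at least $1/8$ for uniform $z$. □

**Lemma 2.** *In either sampling model, chains with count matrices $\mathbf M,\mathbf M'$ generate data at total variation distance at most $\sqrt\chi$, where $\chi=\sum_{i,j}(M_{ij}-M'_{ij})^2/(M_{ij}+M'_{ij})$ and $0/0=0$.*

*Proof.* The midpoint $\mathbf G=(\mathbf F+\mathbf F')/2$ has equal row and column marginals, so it defines a stationary chain. By the chain rule, the KL divergence from the data law under $\mathbf F$ to that under $\mathbf G$ is at most $n\,\mathrm{KL}(\mathbf F\|\mathbf G)\le n\chi^2(\mathbf F\|\mathbf G)=\chi/2$. The same holds for $\mathbf F'$. Apply Pinsker's inequality twice. □

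**Lemma 3.** *Let $\mathcal V$ be a family of real functions on a finite set equipped with a measure. If its span has dimension at most $N$, then $\int\sup_{f\in\mathcal V}|f|\le N\sup_{f\in\mathcal V}\int|f|$.*

*Proof.* Discard points of measure zero. By Auerbach's lemma, the span has a basis $(f_i)$ of unit $L^1$ norm whose coordinate functionals have norm one. Thus $|f|\le(\int|f|)\sum_i|f_i|$ pointwise. Take the supremum and integrate. □

## B. Proof of Theorem 1

*Proof.* Use the chains (2). Write $O^*(y)$ for a scalar, vector or matrix of norm at most $(p\log n)^{C'}y$, with $C'$ universal. Since $K\ge n^{1/32}$, we can choose the exponent in $n\ge p^C$ so that every such factor below is at most $K^{1/4}$.

**Step 1: the rank constraint forces a choice.** Suppose $\mathcal D\le p^2\log n$. By (1),
$$\widehat M_{ij}=M_{ij}+O^*\big(1+\sqrt{M_{ij}}\big).\tag{5}$$
Let $\mathsf O,\mathsf A,\mathsf B$ be the sets of states $o_j$, $a_k$, $b_k$. The block $\mathbf M_{\mathsf{OO}}$ is $K^{16}$ times a fixed matrix of determinant $-8$. The matrix $\mathbf W$ has rank three and agrees with $\mathbf M$ on the rows and columns in $\mathsf O$. Hence $\mathbf M_{i\mathsf O}\mathbf M_{\mathsf{OO}}^{-1}\mathbf M_{\mathsf Oj}=W_{ij}$.

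For $i\notin\mathsf O$ we have $\mathbf M_{i\mathsf O}=O^*(K^{10})$, and (5) gives
$$\widehat{\mathbf M}_{i\mathsf O}=\mathbf M_{i\mathsf O}+O^*(K^5),\quad \widehat{\mathbf M}_{\mathsf Oi}=\mathbf M_{\mathsf Oi}+O^*(K^5),\quad \widehat{\mathbf M}_{\mathsf{OO}}^{-1}=\mathbf M_{\mathsf{OO}}^{-1}+O^*(K^{-24}).$$
So the Schur complement $\Delta$ of $\widehat{\mathbf M}_{\mathsf{OO}}$ in $\widehat{\mathbf M}$ has rank at most $\rho$ and satisfies
$$\Delta_{ij}=\widehat M_{ij}-W_{ij}+O^*(K^{-1}).\tag{6}$$
By (5) and (6), $\Delta_{\mathsf{AA}}=\kappa K^3(\mathbf I+O^*(K^{-1}))$, and each of $\Delta_{\mathsf{AB}},\Delta_{\mathsf{BA}}$ is $\kappa K(\mathbf I+O^*(K^{-1/2}))$. All three blocks are invertible. The rank bound gives $\Delta=\Delta_{\cdot\mathsf A}\Delta_{\mathsf{AA}}^{-1}\Delta_{\mathsf A\cdot}$, and therefore, for $i\in[m]$,
$$\Delta_{i,-i}=\Delta_{i\mathsf B}\,\Delta_{\mathsf{AB}}^{-1}\Delta_{\mathsf{AA}}\Delta_{\mathsf{BA}}^{-1}\,\Delta_{\mathsf B,-i}=\frac K\kappa\,\Delta_{i\mathsf B}\big(\mathbf I+O^*(K^{-1/2})\big)\Delta_{\mathsf B,-i}.$$
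At the positions $(i,-i)$, $(i,b_k)$ and $(b_k,-i)$, the matrix $\mathbf W$ vanishes and $\mathbf M$ equals $0$, $\kappa\xi_{ik}$ and $\kappa(1-\xi_{ik})$, respectively. These entries of $\Delta$ are thus $O^*(1)$, and (6) yields
$$\sum_k\widehat M_{i,b_k}\widehat M_{b_k,-i}=O^*(K^{-1/2}).$$
The terms are nonnegative, so
$$\widehat M_{i,b_k}\widehat M_{b_k,-i}\le K^{-1/4}\quad\text{for all }i\in[m],\ k\in[\rho].\tag{7}$$

**Step 2: each wrong choice costs $\log n$.** The number $\nu_i=\sum_jW_{ij}$ is known and is at least $K^{10}$. The hidden part of row $i$ sums to at most $3p^2K^2$, so $\nu_i\le n\mu_i\le2\nu_i$. Define
$$\widehat\xi_{ik}=1\{\nu_i\widehat P_{i,b_k}>K^{-1/8}\}.$$

- If $\xi_{ik}=1$ and $\widehat\xi_{ik}=0$, then $M_{i,b_k}=\kappa$ and $\widehat M_{i,b_k}\le2K^{-1/8}$.
- If $\xi_{ik}=0$ and $\widehat\xi_{ik}=1$, then $M_{b_k,-i}=\kappa$, and (7) gives $\widehat M_{b_k,-i}\le K^{-1/8}$.

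Different errors involve different entries. By (1),
$$\mathcal D\ge c\log n\cdot\#\{(i,k):\widehat\xi_{ik}\ne\xi_{ik}\}.\tag{8}$$
Taking $c\le1$, this also holds when $\mathcal D>p^2\log n$.

**Step 3: the bits cannot be learned.** Flipping $\xi_{ik}$ changes only the rows and columns $\pm i$. In the notation of Lemma 2, the four entries involving $b_k$ contribute $4\kappa$ to $\chi$. The four involving $a_k$ contribute at most $2\kappa^2$. There are at most $4p$ other changed entries, and each changes by at most $\kappa K$ over a background of at least $K^4$. Hence $\chi\le5\kappa$, and the total variation distance is below $1/2$.

Under the uniform prior, each bit is therefore misclassified with probability at least $1/4$. By (8), $\mathbb E\mathcal D\ge c\,m\rho\log n$, and $m\rho\ge pr/16$. □

## C. Proof of Theorem 2

We first prove a robust form of the fact that a triangular matrix of low rank has many zeros on its diagonal.

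**Lemma 4.** *Let $4$ divide $T$. Let $\mathbf W$ be a real square matrix indexed by $[T]\times[w]$, with rank at most $T/4$ and*
$$\sum_{\ell<\ell'\ \text{or}\ g=g'}|W_{(\ell,g),(\ell',g')}|\le Bw.$$
*Then at least $Tw/4$ diagonal entries have absolute value at most $\theta=8T^{5/2}B/\sqrt w$.*

*Proof.* Fix $\ell<\ell'$ and let $V_{gg'}=W_{(\ell,g),(\ell',g')}$. Lemma 3, applied to the normalized nonzero columns of $\mathbf V$, gives $\sum_g|V_{gg}|/\|\mathbf V_{\cdot g}\|_1\le T$. By Cauchy–Schwarz, $\sum_g|V_{gg}|^{1/2}\le(TBw)^{1/2}$.

Let $\mathbf W^g=(W_{(\ell,g),(\ell',g)})_{\ell,\ell'}$, and let $u_g$ be the $\ell_1$ norm of its strictly upper triangular part. Then $\sum_gu_g^{1/2}\le T^2(TBw)^{1/2}$. Two applications of Markov's inequality show that at least half of the indices $g$ satisfy
$$u_g\le16T^5B/w\qquad\text{and}\qquad\|\mathbf W^g\|_1\le4B.$$

Fix such a $g$ and any principal submatrix of $\mathbf W^g$ of size $T/2$. Its lower triangular part, including the diagonal, has no singular value above $4B$ and at most $T/4$ above $u_g$. The product of its diagonal entries therefore has absolute value at most $(4Bu_g)^{T/4}\le\theta^{T/2}$. So fewer than $T/2$ diagonal entries of $\mathbf W^g$ exceed $\theta$ in absolute value. □

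*Proof of Theorem 2.* Use the chains (4), with the uniform prior on $\omega$. Let $\widehat{\mathbf L}$ be the submatrix of $\widehat{\mathbf M}=(n/p)\widehat{\mathbf P}$ with rows $i^{(1)}$ and columns $j^{(3)}$. It is nonnegative, has rank at most $R$, and is determined by $\widehat{\mathbf P}$. There are $N=s|\mathbb G|m\ge sp/(8T)$ hidden variables.

For $k\in I_z$, Lemma 1(a) gives
$$L_{(z-v_k,\ell,g),(z+v_k,\ell',g')}=\frac1p+\lambda^{2(\ell-\ell')}(g-g')^2+\kappa\lambda^{\ell-\ell'}1\{\omega_{k,z,g}=\ell,\ \omega_{k,z,g'}=\ell'\}.\tag{9}$$
It also shows that these sets of entries are disjoint for different $(k,z)$.

Call the variable $\omega_{k,z,g}$ *live* if $k\in I_z$. Its $T$ *candidates* are the entries in (9) with $g'=g$ and $\ell'=\ell$. The *true* candidate, $\ell=\omega_{k,z,g}$, equals $\kappa+1/p$. The others equal $1/p$.

**Step 1: the variables cannot be learned.** Temporarily allow the value $0$ for a variable. Changing $\omega_{k,z,g}$ from $0$ to $\ell$ affects one row and one column of $\mathbf L$. In each of them, at most one entry changes for each pair $(z',g')$. By (3), the squared change divided by the new entry is at most
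$$\kappa^2/\big(\mathrm{pos}(z,g)-\mathrm{pos}(z',g')\big)^2$$
if $(z',g')\ne(z,g)$, and at most $\kappa$ at the one remaining entry.

Each $L_{ij}$ determines four entries of $\mathbf M$. All four are at least $L_{ij}$ and change by the same absolute amount. Thus $\chi\le4(\kappa+2\pi^2\kappa^2/3)\le5\kappa$. By Lemma 2, changing one variable between two values in $[T]$ moves the data law in total variation by at most
$$2\sqrt{5\kappa}\le2^{-14}.\tag{10}$$

**Step 2: the baseline and the choice of parameters.** First take $T=2$ and $w=1$. At least $N/8$ variables are live. Each determines whether its first candidate equals $1/p$ or $\kappa+1/p$. For large $p$, the square roots of these values differ by at least $\sqrt\kappa/2$. By (1) and (10), each such entry contributes at least a positive constant to $\mathbb E\mathcal D$. Hence $\mathbb E\mathcal D\ge c\,pr$.

Put $\Lambda=\min\{\log p,(\log n)/t\}$. It remains to show $\mathbb E\mathcal D\ge c\,pr\Lambda/t$ when $\Lambda\ge C_0t$, for a large constant $C_0$. Take
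$$T=4\lceil64R/s\rceil\le2400\,t,\qquad w=\big\lfloor\min\{p^{1/20},n^{1/(40T)}\}\big\rfloor.$$
Then $\log w\ge c\Lambda$, and $(\log w)/T$ exceeds any prescribed constant if $C_0$ is large. In particular, the conditions of Section 5.2 hold.

**Step 3: entries that must be estimated as small.** Split $[m]$ into $q$ intervals of length $w$. A *block* is the $Tw\times Tw$ submatrix (9) obtained by fixing $z$, fixing $k\in I_z$, and restricting $g,g'$ to one interval.

The *light* entries of a block are those with $\ell<\ell'$ or $g=g'$. When $\ell<\ell'$, (9) exceeds $1/p$ by at most $w^2/\lambda^2+1/\lambda=2/w^2$. So $L-1/p$ sums to at most $2T^2+\kappa w\le w$ over the light entries of a block.

A *cross* entry has row $(z-v_k,\cdot,\cdot)$ and column $(z+v_l,\cdot,\cdot)$ for some $z$ and $k\ne l$. By Lemma 1(a), it equals $1/p$.

Let $\mathcal Z$ be the set of all light and cross entries. Then $\sum_{\mathcal Z}L\le p/16+s|\mathbb G|qw\le sp$. Define the event
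$$\mathcal E=\Big\{\sum_{\mathcal Z}\widehat L\le sp\log w\Big\}.$$
Outside $\mathcal E$, (1) gives $\mathcal D\ge sp\log(w)/4$. We may therefore assume $\Pr(\mathcal E)\ge1/2$.

**Step 4: many blocks have nearly low rank.** Fix an outcome in $\mathcal E$ and let $\eta=p^{-1/4}$. Call a block of $\widehat{\mathbf L}$ *high* if more than $T/4$ of its singular values exceed $\eta$.

By Lemma 1(b), at least $|\mathbb G|/16$ elements $z$ have $|I_z|\ge s/16$. Fix one. Choose an interval independently and uniformly for each $k\in I_z$, and form the submatrix of $\widehat{\mathbf L}$ that has the chosen blocks on its diagonal. Its remaining entries are cross entries, and each is selected with probability $q^{-2}$. Their expected sum is at most $sp\log(w)/q^2\le\eta/4$.

With probability at least $3/4$ this sum is at most $\eta$. In that case Weyl's inequality shows that the block-diagonal part has at most $R$ singular values above $\eta$. Then at most $4R/T\le|I_z|/4$ of the chosen blocks are high. Averaging over the choice, at most half of the $q|I_z|$ blocks belonging to $z$ are high. In total, at least $2^{-9}s|\mathbb G|q$ blocks are not high.

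**Step 5: many candidates are missed.** Let $B=2^{13}T\log w$. Since $p\le8|\mathbb G|Twq$, on $\mathcal E$ at most $2^{-10}s|\mathbb G|q$ blocks of $\widehat{\mathbf L}$ have light entries summing to more than $Bw$. Discard these and the high blocks. At least $2^{-10}s|\mathbb G|q$ blocks remain.

Each remaining block is within $\eta$ of a matrix of rank at most $T/4$ in operator norm, and hence entry-wise. Since $\eta T^2w^2\le Bw$, that matrix satisfies Lemma 4 with $2B$ in place of $B$. So at least $Tw/4$ candidates in the block have
$$\widehat L\le16T^{5/2}B/\sqrt w+\eta\le w^{-1/4}.$$
Call a candidate *missed* if $\widehat L\le w^{-1/4}$ there. On $\mathcal E$, at least $2^{-12}NT$ candidates are missed.

By (10), conditioning on a candidate being true lowers its probability of being missed by at most $2^{-14}$. The expected number of missed true candidates is therefore at least
$$2^{-12}N\Pr(\mathcal E)-2^{-14}N\ge2^{-14}N.$$
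By (1), each contributes at least $\kappa\log(w)/8$ to $\mathcal D$. Hence $\mathbb E\mathcal D\ge c\,sp\log(w)/T\ge c\,pr\Lambda/t$. □

## D. Proof of Theorem 3

Let $\mathcal F$ be the compact set of nonnegative $p\times p$ matrices with total sum one and rank at most $r$. It suffices to estimate $\mathbf F\in\mathcal F$ in KL divergence, because normalizing rows increases neither the rank nor, by the chain rule, the loss.

All our estimates have entries at least $1/(4n^2p^2)$. With this restriction, the deterministic rank-$R$ rules form a compact set, and the risk is jointly continuous in the rule and $\mathbf F$. A continuous zero-sum game on compact metric spaces has a value in mixed strategies (Glicksberg, 1952). So it suffices to bound the Bayes risk for an arbitrary prior on $\mathcal F$.

Let $Y_1,Y_2,\ldots$ be the observed pairs, and let $\bar{\mathbf F}_k$ be the posterior mean given $Y^k=(Y_1,\dots,Y_k)$. Put
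$$b_k=\mathbb E\,\mathrm{KL}(\mathbf F\|\bar{\mathbf F}_k)=I(\mathbf F;Y_{k+1}\mid Y^k).$$
This is the unconstrained Bayes risk, so it is non-increasing in $k$.

Let $d=2pr$. Writing $\mathbf F=\mathbf U\mathbf V^\top$ shows that the polynomials of degree at most $h$ on $\mathcal F$ form a space of dimension at most $N_h=\binom{d+2h}{d}$. Let $H^2(\mathbf F,\mathbf G)=\sum_e(\sqrt{F_e}-\sqrt{G_e})^2$, which is at most $\mathrm{KL}(\mathbf F\|\mathbf G)$. For an integer $m\ge1$, set
$$\mathbf G=\bar{\mathbf F}_m,\qquad\mathcal F_j=\{\mathbf F'\in\mathcal F:mH^2(\mathbf F',\mathbf G)\le2^jd\},\qquad J=\min\{j\ge0:\mathbf F\in\mathcal F_j\}.$$
Then $\mathbb E2^J\le1+2mb_m/d$.

**Lemma 5.** *For every prior and every $k\ge1$, $b_k\le Cd/k$.*

*Proof.* For $f,g\ge0$ and complex $\zeta$ with $|\zeta|=8$,
$$|g+\zeta(f-g)|-\mathrm{Re}\,\big(g+\zeta(f-g)\big)\le C(\sqrt f-\sqrt g)^2.$$
Indeed, the left side is at most $32(f-g)^2/g$, which suffices when $f\le2g$, and at most $16|f-g|$, which suffices otherwise. Hence $\|\mathbf G+\zeta(\mathbf F'-\mathbf G)\|_1\le1+CH^2(\mathbf F',\mathbf G)$.

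Expand $(\mathbf G+\zeta(\mathbf F'-\mathbf G))^{\otimes m}=\sum_h\zeta^hT_h(\mathbf F')$. The entries of $T_h$ have degree at most $h$ in $\mathbf F'$. Cauchy's estimate gives $\|T_h(\mathbf F')\|_1\le8^{-h}e^{C2^jd}$ on $\mathcal F_j$. Since $N_h\le2^d4^h$, Lemma 3 shows that for $h_0=\lceil C'2^jd\rceil$ with $C'$ large,
$$\sum_{h>h_0}\Big\|\sup_{\mathcal F_j}|T_h|\Big\|_1\le1.$$
In particular $\|\sum_{h\le h_0}T_h(\mathbf F')\|_1\le2$ on $\mathcal F_j$. Applying Lemma 3 to this partial sum gives
$$\sum_y\sup_{\mathbf F'\in\mathcal F_j}\mathbf F'^{\otimes m}(y)\le2N_{h_0}+1\le e^{Cd(j+1)}.$$
So $Q=\sum_j2^{-j-1}e^{-Cd(j+1)}\sup_{\mathcal F_j}\mathbf F'^{\otimes m}$ is a sub-probability that depends only on $Y^m$. With $Y'=(Y_{m+1},\dots,Y_{2m})$,
$$mb_{2m}\le I(\mathbf F;Y'\mid Y^m)\le\mathbb E\log\frac{\mathbf F^{\otimes m}(Y')}{Q(Y')}\le Cd\,\mathbb E(J+1)\le Cd\log(2+mb_m/d).$$
Thus $u_m=mb_m/d$ satisfies $u_{2m}\le C\log(2+u_m)$, and $u_1\le\log(p^2)/d\le1$. It is bounded along powers of two. Monotonicity of $b_k$ completes the proof. □

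*Proof of Theorem 3.* Let $m=\lfloor n/2\rfloor$ and $m\le k<2m$. Let $\widetilde{\mathbf F}$ be the average of $N$ independent posterior draws given $Y^k$, and put $\delta=1/(2n)$.

- If $R=r$, take $N=1$ and $\widehat{\mathbf F}=\mathbf S\widetilde{\mathbf F}\mathbf S$, where $\mathbf S=(1-\delta)\mathbf I+\delta\mathbf J/p$. Put $f=\delta^2/p^2$.
- If $R>r$, take $N\le(R-1)/r$ and $\widehat{\mathbf F}=(1-\delta)\widetilde{\mathbf F}+\delta\mathbf J/p^2$. Put $f=\delta/p^2$.

In both cases $\mathrm{rank}(\widehat{\mathbf F})\le R$ and $\widehat F_e\ge(1-1/n)\max\{\widetilde F_e,f\}$.

**Step 1: reduction to underestimated entries.** We ignore entries with $\bar F_{k,e}=0$. Define
$$\varphi(z)=z\log z-z+1,\qquad \widetilde Z_e=\widetilde F_e/\bar F_{k,e},\qquad U_e=1\{\widetilde Z_e<1/40\},\qquad\sigma_k=\mathbb E\sum_e\bar F_{k,e}U_e.$$
By convexity, $\mathbb E\sum_e\bar F_{k,e}\varphi(\widetilde Z_e)\le b_k$, so $\sigma_k\le Cb_k$. We also have $\sum_e\bar F_{k,e}(\widetilde Z_e-1)=0$, and $z-1-\log z\le C\varphi(z)$ for $z\ge1/40$. Therefore
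$$\mathbb E\,\mathrm{KL}(\mathbf F\|\widehat{\mathbf F})=b_k+\mathbb E\,\mathrm{KL}(\bar{\mathbf F}_k\|\widehat{\mathbf F})\le Cb_k+\frac2n+\mathbb E\sum_e\bar F_{k,e}U_e\log\frac{\bar F_{k,e}}f.\tag{11}$$
The last term is at most $\sigma_k\log(1/f)$. With Lemma 5, this proves the bound for $R=r$.

Now let $R>r$. A binomial variable $X$ with mean $\nu$ satisfies $\mathbb E(\sqrt X-\sqrt\nu)^4\le4$. To see this, bound the integrand by $(X-\nu)^2$ if $\nu\le1$, and by $(X-\nu)^4/\nu^2$ otherwise.

A posterior draw $\mathbf F'$ has the same joint law with the data as $\mathbf F$. Comparing both with the observed count at $e$ gives $\mathbb E(\sqrt{kF_e}-\sqrt{kF'_e})^4\le64$. Since $(\sqrt x-\sqrt y)^4$ is jointly convex, the same bound holds for the pair $(\bar F_{k,e},\widetilde F_e)$. Thus $\mathbb E[(n\bar F_{k,e})^2U_e]\le C$. Substituting $\log(\bar F_{k,e}/f)\le\log(2p^4)+n\bar F_{k,e}/p^2$ into (11),
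$$\mathbb E\,\mathrm{KL}(\mathbf F\|\widehat{\mathbf F})\le Cd/n+C\sigma_k\log p.\tag{12}$$
With $N=1$, this proves the theorem for $t$ below any fixed constant.

For large $t$, take an even $N\in[t/2,(R-1)/r]$ and put $\gamma=N^{-1/4}$. Since $\log p\le d$, it remains to find $k$ with $\sigma_k\le C(\gamma d+1)/n$.

**Step 2: entries that the draws represent well.** Put $Z_e=F_e/\bar F_{k,e}$ and $\iota_{k,e}=\mathbb E[Z_e\log Z_e\mid Y^k]$. Define
$$\mathcal B_k=\{e:\iota_{k,e}>3\log(1/\gamma)+1\}.$$
Condition on $Y^k$, fix $e\notin\mathcal B_k$, and let $\tau=\gamma^{-7/2}$. For small $\gamma$,
$$\mathbb E[Z_e1\{Z_e>\tau\}]\le(\iota_{k,e}+1)/\log\tau\le9/10,$$
so $\mathbb E\min\{Z_e,\tau\}\ge1/10$.

If $U_e=1$, then each half of the draws has average below $\bar F_{k,e}/20$. For the first half, Chernoff's inequality bounds this probability by $e^{-N/(160\tau)}\le C\gamma$. For the second half, convexity and Markov's inequality bound it by $\iota_{k,e}/\varphi(1/20)$. The halves are independent, so
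$$\sigma_k\le C\gamma b_k+\mathbb E\,\bar{\mathbf F}_k(\mathcal B_k).\tag{13}$$

**Step 3: the other entries are rarely observed.** Below, $k$ ranges over $m,\dots,2m-1$. Let $S=\sum_k1\{Y_{k+1}\in\mathcal B_k\}$, so that $\mathbb ES=\sum_k\mathbb E\,\bar{\mathbf F}_k(\mathcal B_k)$. For $\mathbf F'\in\mathcal F$, define
$$\Phi(\mathbf F')=\prod_k\Big(1+\gamma\,1\{Y_{k+1}\in\mathcal B_k\}\frac{\mathbf F'(Y_{k+1})}{\bar{\mathbf F}_k(Y_{k+1})}\Big)e^{-2\gamma\mathbf G(\mathcal B_k)}.$$
Given $Y^k$, the next pair has law $\bar{\mathbf F}_k$. Also $\mathbf F'(\mathcal B)\le2\mathbf G(\mathcal B)+2H^2(\mathbf F',\mathbf G)$ for every set $\mathcal B$. Successive conditioning gives $\mathbb E[\Phi(\mathbf F')\mid Y^m]\le e^{2^{j+1}\gamma d}$ for each fixed $\mathbf F'\in\mathcal F_j$.

On $\{S=h\}$, $\Phi$ is a polynomial of degree at most $h$. Lemma 3 therefore gives
$$\mathbb E\Big[1\{S=h\}\sup_{\mathcal F_j}\Phi\ \Big|\ Y^m\Big]\le N_h\,e^{2^{j+1}\gamma d}.$$
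Summing over $h$ and $j$ with weights,
$$\mathbb E\big[\gamma^{2S}2^{-J-1}e^{-2^{J+1}\gamma d}\,\Phi(\mathbf F)\big]\le\sum_hN_h\gamma^{2h}\le(1-\gamma)^{-d-1}.$$
By Lemma 5, $\mathbb E2^J\le C$. Jensen's inequality now yields
$$\mathbb E\log\Phi(\mathbf F)\le2\log(1/\gamma)\,\mathbb ES+C(\gamma d+1).$$

In the other direction, $\log(1+y)\ge\log y$ and the definition of $\mathcal B_k$ give
$$\mathbb E\log\Phi(\mathbf F)\ge\big(2\log(1/\gamma)+1\big)\mathbb ES-2\gamma\sum_k\mathbb E\,\mathbf G(\mathcal B_k).$$
Since $\mathbf G(\mathcal B_k)\le2\mathbf F(\mathcal B_k)+2H^2(\mathbf F,\mathbf G)$, the last sum is at most $2\,\mathbb ES+Cd$. Comparing the two bounds, $(1-4\gamma)\mathbb ES\le C(\gamma d+1)$.

Averaging (13) over $k$ gives an index with $\sigma_k\le C(\gamma d+1)/n$. Substituting into (12) completes the proof. □

*Proof of the upper bound in Remark 2.* Apply the same minimax argument with both $\mathbf F$ and its estimate in the compact set of pair distributions of rank-$r$ chains satisfying $\alpha/p\le P_{ij}\le\beta/p$. Output one posterior draw $\mathbf F'$. Then $\mathbb EH^2(\mathbf F,\mathbf F')\le4b_n$, and $F_e/F'_e\le(\beta/\alpha)^2$ for every $e$. The claim follows from Lemma 5 and the standard inequality $\mathrm{KL}(\mathbf F\|\mathbf F')\le C(1+\log\max_eF_e/F'_e)H^2(\mathbf F,\mathbf F')$; see (Compton et al., 2026, Lemma 1). □
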